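# Pay or Play: A Direct Proof That Equilibria Are Semi-Strong

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *pay or play* game each player either accepts a fixed cost or takes an action whose cost can only grow as others take it too. Oren, Schapira and Tennenholtz showed that every mixed Nash equilibrium of such a game is semi-strong: if some players change their independent mixed strategies and all of them strictly gain, then one of them gains further by deviating again. We give a direct proof consisting of one comparison and one identity. It examines the incentive of a single player, and it tells us who abandons the coalition, how, and for what gain. We also show that if deviators are only required not to lose, as in a literal reading of the original definition, then the conclusion holds precisely for the strict equilibria.

## 1 Introduction

A group of players that profits from leaving an equilibrium may still be unable to hold together, because one of its members profits more by breaking the agreement. An equilibrium is *semi-strong* when this happens to every profitable agreement. The main result of Oren, Schapira and Tennenholtz [5, Theorem 4.5] is that all equilibria of pay or play games have this property. This note simplifies the proof of that result.

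**A Game-Theoretic Formulation.** There are finitely many players, and each has two actions. *Pay* has a price that nobody else can affect. *Play* has a cost that depends, in a nondecreasing way, on the set of players who play. Players may randomize independently. Costs may differ between players and may depend on the identities of those who play.

**Our Contributions.** Our proof makes two observations about a deviation from an equilibrium. If nobody pays more often, then nobody gains. A player who pays more often and gains would gain still more by never paying.

The proof in [5], which is the simplest one we know of, determines the behavior of the whole coalition. It assumes a profitable and stable deviation and views it as an equilibrium among the deviators. It then applies the indifference principle to each deviator who mixes, and deduces that all deviators use the pure strategy play. Finally, it rules out that pure deviation by monotonicity.

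We apply monotonicity first, to the mixed deviation itself, and this leaves only one player to examine. The equilibrium among the deviators, the reduction to a pure deviation and the argument by contradiction all disappear. Of the indifference principle we need only the underlying fact that a mixed cost is an average. The same lines also yield the theorem on pure deviations [5, Theorem 4.2], which is proved separately there. The original proof is already short, and we use the same properties of the model, so the saving is modest in length and lies mainly in the steps removed.

One point about the statement needs care. The definition printed in [5] has a strict inequality where the proof there uses a weak one. We prove the theorem with the weak inequality, which is also the definition in [2], for all pay or play games and all mixed equilibria. Section 4 shows that the literal version is false in general and determines exactly when it holds.

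**Related Work.** Bernheim, Peleg and Whinston [1] introduced coalition-proof equilibria, in which deviations must be self-enforcing in a recursive sense; see also Milgrom and Roberts [3]. Semi-strong equilibrium keeps one level of the recursion. Geffner and Tennenholtz [2], who attribute the notion to Penn, Polukarov and Tennenholtz, show how to make an equilibrium semi-strong by adding actions to a game.

Apart from [5], the closest work concerns games with strategic substitutes and monotone externalities. Yi [8] and Quartieri and Shinohara [6] study coalition-proofness in classes of such games. Shinohara [7] shows that in the aggregative case no Nash equilibrium admits a profitable self-enforcing deviation. The idea behind our proof is familiar from this setting and from the instability of cartels: a joint gain requires somebody's restraint, and whoever exercises it is tempted to stop. We claim no novelty for this idea, and we rely on none of these results. The use of the fixed price as a bound on equilibrium costs comes from [5].

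## 2 Model and Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ incurs the cost $h_i$ if he pays. If he plays, and $S\ni i$ is the set of all players who play, he incurs the cost $g_i(S)$. The only assumption is that $g_i(S)\le g_i(T)$ whenever $i\in S\subseteq T$.

In a strategy vector $x\in[0,1]^n$, each player $i$ pays with probability $x_i$, independently of the others. His expected cost is denoted by $c_i(x)$. We write $(t,x_{-i})$ for $x$ with its $i$th coordinate replaced by $t$, and $y\le x$ for coordinatewise inequality.

**Definition 2.1** *A strategy vector $x$ is a* Nash equilibrium *if $c_i(x)\le c_i(t,x_{-i})$ for all $i\in N$ and $t\in[0,1]$. It is* strict *if the inequality is strict whenever $t\ne x_i$.*

Taking $t=1$ shows that $c_i(x)\le h_i$ in an equilibrium.

We record the two features of the model in terms of mixed strategies; both are also used in [5]. First, conditioning on the action of player $i$ gives, for every $y$,

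$$c_i(y)=y_i\,h_i+(1-y_i)\,c_i(0,y_{-i}). \tag{1}$$

Second, for every player $i$,

$$y\le x \quad\Longrightarrow\quad c_i(y)\ge c_i(y_i,x_{-i}). \tag{2}$$

To check (2), draw independent uniform numbers $U_j\in[0,1)$, and in both vectors let player $j$ pay when $U_j$ is below his probability of paying. Player $i$ takes the same action under $y$ and under $(y_i,x_{-i})$, and everyone who plays under the latter also plays under the former. So the inequality holds for every draw.

## 3 Strong and Semi-Strong Equilibria

Given strategy vectors $x$ and $y$, call player $i$ a *deviator* if $y_i\ne x_i$. The following variant of [5, Example 4.3] shows that the deviators from an equilibrium can all gain.

**Example 3.1** *There are two players. Paying costs $5$, playing alone costs $0$, and playing together costs each player $4$. In the only equilibrium both play. If both agree to pay with probability $1/2$, the cost of each falls from $4$ to $3.5$. Either of them can then lower his cost to $2$ by never paying.*

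**Definition 3.2** *A Nash equilibrium $x$ is* semi-strong *if for every strategy vector $y\ne x$ some deviator $i$ satisfies one of the following:*

- *(a) He does not gain: $c_i(y)\ge c_i(x)$.*
- *(b) He prefers to deviate again: $c_i(t,y_{-i})<c_i(y)$ for some $t\in[0,1]$.*

We now show that every profitable agreement fails in the same way as the one in Example 3.1.

**Theorem 3.3 (Oren, Schapira and Tennenholtz)** *In any pay or play game, all Nash equilibria, pure or mixed, are semi-strong.*

**Proof:** Let $x$ be an equilibrium and let $y\neq x$. If $y\le x$, then every deviator $i$ satisfies (a), since by (2)

$$c_i(y)\ \ge\ c_i(y_i,x_{-i})\ \ge\ c_i(x). \tag{3}$$

Otherwise, take any $i$ with $y_i>x_i$. Either he satisfies (a), or $c_i(y)<c_i(x)\le h_i$. In the latter case he satisfies (b) with $t=0$, since (1) rearranges to

$$(1-y_i)\bigl(c_i(y)-c_i(0,y_{-i})\bigr)=y_i\bigl(h_i-c_i(y)\bigr), \tag{4}$$

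and the right-hand side is positive. □

Nash's theorem [4] states that a game with finitely many players, each with finitely many actions, has a mixed equilibrium. As in [5], it turns Theorem 3.3 into an existence result.

**Corollary 3.4** *Every pay or play game has a semi-strong equilibrium in mixed strategies.*

Since the proof names the player to examine, two further conclusions can be read off from it. The second contains [5, Theorem 4.2], by which pure equilibria are strong with respect to pure deviations.

**Corollary 3.5** *Let $x$ be a Nash equilibrium of a pay or play game, and let $y\ne x$.*

1. *Suppose that every deviator's cost falls by at least $\delta>0$. Then some player $i$ has $y_i>x_i$. Every such player has $y_i<1$ and saves at least a further $\delta y_i/(1-y_i)$ by switching to play.*
2. *If every deviator uses a pure strategy in $y$, then some deviator does not gain.*

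**Proof:** In part 1, such a player exists by (3). For any such player the right-hand side of (4) is at least $\delta y_i>0$, which gives both assertions. In particular, whenever all deviators gain, one of them has $0<y_i<1$. This proves part 2. □

## 4 Strict Equilibria and Ties

As printed, [5, Definition 4.4] differs from Definition 3.2 in two ways. First, it allows $y=x$, which has no deviators and must be excluded for the definition to be satisfiable. Second, in place of (a) it requires

- *(a′) He loses: $c_i(y)>c_i(x)$.*

The proof in [5] takes the failure of this property to mean $c_i(y)<c_i(x)$, so the statement established there is the one with (a). The next example shows that (a) cannot be replaced by (a′) in Theorem 3.3 or in Corollary 3.4.

**Example 4.1** *There is one player, and $h_1=g_1(\{1\})$. Every strategy is an equilibrium. No deviation changes the cost, so no deviation satisfies (a′) or (b).*

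Our argument nevertheless proves the version with (a′) in every case in which it is true.

**Claim 4.2** *A Nash equilibrium $x$ of a pay or play game satisfies Definition 3.2 with (a′) in place of (a) if and only if $x$ is strict.*

**Proof:** If $x$ is not strict, some player $i$ has a best response $t\ne x_i$. He is the only deviator in $y=(t,x_{-i})$, and he satisfies neither (a′) nor (b).

Now let $x$ be strict and let $y\ne x$. If $y\le x$, the last inequality in (3) is strict for every deviator, which gives (a′). Otherwise take $i$ with $y_i>x_i$. Then $x_i\ne1$, so $c_i(x)<h_i$ by strictness. Either $i$ satisfies (a′), or $c_i(y)\le c_i(x)<h_i$ and (4) gives (b). □

## 5 Conclusions

Equilibria of pay or play games are semi-strong for a reason that can be seen in a single player. By monotonicity, a deviation in which all deviators strictly gain needs someone who pays more often than before. Because the price of paying is fixed, his entire gain comes from the occasions on which he plays, and so he prefers to play all the time.
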